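# A SHORT CONVERGENCE PROOF FOR RAYLEIGH QUOTIENT ITERATION IN CONSTRAINED EQUATIONS, WITH A CORRECTED CUBIC TERM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Nguyen's local convergence theorem for the generalized Rayleigh quotient iteration at a nondegenerate solution, with its cubic part corrected. Both rates come from one first-order estimate, applied first at the current iterate and then at the next. For a $C^2$ constraint and retraction we obtain quadratic convergence and the Schur form as originally stated. The two cubic assertions of the original statement are false in general, as we show by examples in the plane. We prove them for every $C^3$ retraction once its second derivative is included in the Chebyshev term and the auxiliary step equals the Rayleigh step up to a quadratic error. The same argument decides exactly when the uncorrected iterations are cubic.

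**Key words.** Rayleigh quotient iteration, Lagrange multiplier, Newton-Raphson, Chebyshev iteration, retraction.

**AMS subject classifications.** 65H10, 65K10, 65F15

## 1. Introduction.

Let $E_{in},E_{out},E_L$ be Euclidean spaces, the first two of equal dimension. Given maps $L:E_{in}\oplus E_L\to E_{out}$ and $C:E_{in}\to E_L$, we look for a solution $(v,\mu)$ of

$$\mathcal L(x,\lambda):=\begin{pmatrix}L(x,\lambda)\\ C(x)\end{pmatrix}=0. \tag{1.1}$$

Matrix, nonlinear and tensor eigenvalue problems have this form, as do the Lagrange equations of constrained optimization.

Nguyen [7] extended the Rayleigh quotient iteration (RQI) to (1.1). At a point $x$ of $\mathcal M=C^{-1}(0)$, one estimates the multiplier by $\lambda=\mathcal R(x)$, solves a projected linear equation for a tangent step, and returns to $\mathcal M$ by a retraction $r$. The main result, [7, Theorem 6.2], makes four assertions:

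- The RQI converges quadratically.
- With a second-order retraction, a Chebyshev correction built from a tensor $G$ gives cubic convergence.
- With such a retraction, the RQI itself is cubic if the projection of $G$ vanishes at $v$.
- When $L_x$ is invertible, the steps are given by explicit formulas, called the Schur form.

We prove the first and last assertions as stated, taking $C$ and $r$ of class $C^2$ (the theorem in [7] leaves their class unspecified).

**The second and third assertions are false as printed.** Their proof uses $r(x,\tau)=x+\tau+O(\|\tau\|^3)$, whereas a second-order retraction onto a curved manifold has a quadratic term normal to the manifold. The second assertion also allows too much freedom in an auxiliary step $\eta_*$. Section 5 has a counterexample for each defect. We prove both assertions for all $C^3$ retractions, with the missing term restored and with $\eta_*$ equal to the RQI step up to a quadratic error. We also characterize the cases in which the printed iterations are cubic.

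The proof in [7] expands the equation from $x_i$ toward $v$. It then rewrites the quadratic terms through the unknown error $x_{i+1}-v$, absorbs the resulting cross terms, and repeats the calculation for the cubic criterion. It also applies a lower bound valid on tangent vectors to $x_{i+1}-v$, which need not be tangent.

We use instead one block $K$ of the inverse Jacobian of $\mathcal L$. This operator turns the residual at any nearby point of $\mathcal M$ into the error at that point, to leading order (Lemma 3.2). At $x_i$ this gives quadratic convergence. At $x_{i+1}$, after one Taylor expansion, it gives an error formula containing all the cubic statements. Nothing has to be absorbed, and the projection needs no regularity. We also avoid the tools used for the special case of Riemannian Newton: charts [1, Theorem 6.3.2], [6], parallel translation [10], and inversion of the retraction [11].

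The ingredients have a history. The link between RQI and Newton's method for the full system appears in [9], [12]; for constrained optimization, see [3], [5]. Lemma 3.2 is a constrained form of the classical estimate for a Newton correction with frozen Jacobian [4], [13]. Smith [10] explained cubic convergence for the symmetric eigenproblem by the vanishing of a second-order error term.

A later revision [8] of Nguyen's paper, as we recall its abstract, includes the Hessian of the retraction in the Chebyshev term, so we claim no priority for that correction. Its text was not available to us, and our comparisons and counterexamples refer to [7]. The proof below uses only linear algebra and Taylor's formula.

## 2. Higher derivatives and retractions.

We write $J_f$ and $J_f^{(2)}$ for the first two derivatives of a map $f$, and $B[u^{[2]}]=B[u,u]$ for a bilinear map $B$. For $x\in\mathcal M$ put

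$$T_x=\operatorname{Null}J_C(x),\qquad e=\|x-v\|.$$

All $O(\cdot)$ estimates are uniform for $x\in\mathcal M$ near $v$. Their constants may depend on those in any $O(\cdot)$ hypothesis.

An iteration $x\mapsto x_+$ on $\mathcal M$ is *quadratic* if $x_+=v+O(e^2)$, and *cubic* if $x_+=v+O(e^3)$. In either case $\|x_+-v\|\le e/2$ near $v$. Hence the iterates from any close enough starting point are defined and converge to $v$ at the stated rate.

A *retraction* [2] assigns a point $r(x,u)\in\mathcal M$ to each $x\in\mathcal M$ and $u\in T_x$ with $(x,u)$ near $(v,0)$, so that

$$r(x,0)=x,\qquad \tfrac{d}{dt}r(x,tu)\big|_{t=0}=u.$$

It is of class $C^k$ if it is the restriction of a $C^k$ map defined near $(v,0)$ in $E_{in}\times E_{in}$. Fix such an extension, and let $S(x)$ be its second derivative in $u$ at $u=0$. For $u\in T_x$, the vector $S(x)[u^{[2]}]$ does not depend on the extension, and Taylor's formula gives

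$$r(x,u)=x+u+O(\|u\|^2)\qquad\text{if } r\in C^2, \tag{2.1}$$

$$r(x,u)=x+u+\tfrac12S(x)[u^{[2]}]+O(\|u\|^3)\qquad\text{if } r\in C^3. \tag{2.2}$$

The retraction is of *second order* if $S(x)[u^{[2]}]\perp T_x$ for all $u\in T_x$. We need this notion only in section 5.

## 3. The Newton-Raphson system on the ambient space.

We make the following assumptions near a solution $(v,\mu)$ of (1.1).

- **(A1)** $L$ and $C$ are of class $C^2$.
- **(A2)** $\mathcal R$ is a $C^1$ map from a neighborhood of $v$ to $E_L$, with $\mathcal R(v)=\mu$. We write $\hat x=(x,\mathcal R(x))$.
- **(A3)** $L_\lambda(\hat x)$ has a left inverse $L_\lambda^-(x)$. We put $\Pi(x)=I-L_\lambda(\hat x)L_\lambda^-(x)$.
- **(A4)** $\Pi(v)L_x(\hat v)$ is injective on $T_v$.

Unlike [7], we ask for no regularity of $L_\lambda^-$, and for nondegeneracy only at $v$. Omitted arguments are $x$ or $\hat x$. Note that $\operatorname{Null}\Pi=\operatorname{Im}L_\lambda$.

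**Lemma 3.1.** *For $x$ near $v$, the Jacobian*

$$J_{\mathcal L}(\hat x)=\begin{pmatrix}L_x&L_\lambda\\ J_C&0\end{pmatrix}$$

*is invertible. Let $K(x)w$ be the $E_{in}$ component of $J_{\mathcal L}(\hat x)^{-1}(w,0)$. Then $K$ is of class $C^1$, and for $x\in\mathcal M$,*

$$a=Kw\quad\Longleftrightarrow\quad a\in T_x\ \text{ and }\ \Pi L_xa=\Pi w. \tag{3.1}$$

*In particular,*

$$KL_xa=a\ \text{ for } a\in T_x,\qquad \operatorname{Null}K=\operatorname{Null}\Pi=\operatorname{Im}L_\lambda. \tag{3.2}$$

*Proof.* Suppose $J_{\mathcal L}(\hat v)(a,b)=0$. Then $a\in T_v$ and $\Pi L_xa=0$, so $a=0$ by (A4), and then $b=0$ by (A3). The matrix is square, so it is invertible at $v$ and has a $C^1$ inverse nearby. Each side of (3.1) says that $J_Ca=0$ and $L_xa+L_\lambda b=w$ for some $b$. Taking $w=L_xa$, or $a=0$, gives (3.2). □

**Lemma 3.2.** *If $x,y\in\mathcal M$ and $y=v+O(e)$, then*

$$K(x)L(\hat y)=y-v+O(e\,\|y-v\|). \tag{3.3}$$

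*Proof.* The segment from $\hat v$ to $\hat y$ has length $O(\|y-v\|)$ and lies within $O(e)$ of $\hat x$. Along it, $J_{\mathcal L}=J_{\mathcal L}(\hat x)+O(e)$. Since $C(y)=0$,

$$\begin{pmatrix}L(\hat y)\\0\end{pmatrix}=\mathcal L(\hat y)-\mathcal L(\hat v)=J_{\mathcal L}(\hat x)(\hat y-\hat v)+O(e\,\|y-v\|).$$

Apply $J_{\mathcal L}(\hat x)^{-1}$ and take the $E_{in}$ component. □

## 4. Rayleigh quotient iteration.

The generalized RQI is $x_+=r(x,\eta)$, where

$$\Pi L_x\eta=-\Pi L,\qquad \eta\in T_x. \tag{4.1}$$

To treat the cubic statements together, let $B(x)$ be a family of bilinear maps $E_{in}\times E_{in}\to E_{out}$, and let $\eta_*=\eta_*(x)\in E_{in}$ be an auxiliary step. Consider $x_+=r(x,\tau)$, where

$$\Pi L_x\tau=-\Pi L+\Pi B[\eta_*^{[2]}],\qquad \tau\in T_x. \tag{4.2}$$

Three choices of $B$ matter. The choice $B=0$ is the RQI. The Rayleigh-Chebyshev step [7, (6.10)], after its intermediate vector is eliminated, is the choice $B=G$, where

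$$G[u^{[2]}]=-\tfrac12L_{xx}[u^{[2]}]-L_{x\lambda}[u,J_{\mathcal R}u]-\tfrac12L_{\lambda\lambda}[(J_{\mathcal R}u)^{[2]}]. \tag{4.3}$$

The corrected Rayleigh-Chebyshev step is the choice $B=G_r$, where

$$G_r=G-\tfrac12L_xS. \tag{4.4}$$

**Theorem 4.1.** *Assume (A1)–(A4), and let $r$ be a $C^2$ retraction. For $x\in\mathcal M$ near $v$, equations (4.1) and (4.2) have unique solutions, and the following hold.*

**(i)** *The RQI is quadratic.*

**(ii)** *Suppose also that $L$ and $r$ are $C^3$, $\mathcal R$ is $C^2$, $B$ is $C^1$, and $\eta_*=\eta+O(e^2)$, for instance $\eta_*=\eta$. Then $x_+=r(x,\tau)$ is cubic if and only if*

$$\Pi(v)\,(B-G_r)(v)[u^{[2]}]=0\quad\text{for all }u\in T_v. \tag{4.5}$$

*In particular:*

- *The corrected Rayleigh-Chebyshev iteration is cubic.*
- *The RQI is cubic if and only if $\Pi(v)G_r(v)[u^{[2]}]=0$ for all $u\in T_v$.*
- *The iteration with $B=G$ is cubic if and only if*

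$$\Pi(v)L_x(\hat v)S(v)[u^{[2]}]=0\quad\text{for all }u\in T_v. \tag{4.6}$$

*Under (4.6), the condition $\Pi(v)G(v)=0$ of [7] makes the RQI cubic.*

**(iii)** *If $L_x(\hat x)$ is invertible, put $\zeta=-L_x^{-1}L_\lambda$ and $\xi=L_x^{-1}L$. Then $J_C\zeta$ is invertible, and the steps have the Schur form*

$$\begin{aligned}
\eta&=-\xi+\zeta(J_C\zeta)^{-1}J_C\xi,\\
\tau&=\tau_*-\zeta(J_C\zeta)^{-1}J_C\tau_*,\qquad \tau_*=\eta+L_x^{-1}B[\eta_*^{[2]}].
\end{aligned} \tag{4.7}$$

Since $e\le\|\hat x-\hat v\|=O(e)$, the pairs $(x_i,\mathcal R(x_i))$ converge to $(v,\mu)$ at the same rates.

*Proof.* By (3.1), the unique solutions are

$$\eta=-KL,\qquad \tau=\eta+KB[\eta_*^{[2]}]. \tag{4.8}$$

(i) Lemma 3.2 with $y=x$ gives $\eta=v-x+O(e^2)$. By (2.1), every tangent step $\tau=\eta+O(e^2)$ therefore leads to a point

$$y:=r(x,\tau)=v+O(e^2).$$

The case $\tau=\eta$ is (i).

(ii) Keep such a step $\tau$ and its point $y$. Lemma 3.2, now at this $y$, gives

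$$y-v=KL(\hat y)+O(e^3).$$

Since $\hat y-\hat x=(\eta,J_{\mathcal R}\eta)+O(e^2)$, Taylor's formula for $L$ at $\hat x$ reads

$$L(\hat y)=L+L_x(y-x)+L_\lambda\big(\mathcal R(y)-\mathcal R(x)\big)-G[\eta^{[2]}]+O(e^3).$$

Here $y-x=\tau+\frac12S[\eta^{[2]}]+O(e^3)$ by (2.2). Apply $K$, using $KL=-\eta$, $KL_x\tau=\tau$ and $KL_\lambda=0$. We obtain the error formula

$$r(x,\tau)-v=\tau-\eta-KG_r[\eta^{[2]}]+O(e^3). \tag{4.9}$$

For the step (4.8) we have $\tau-\eta=KB[\eta^{[2]}]+O(e^3)$, so (4.9) applies and becomes

$$x_+-v=Q(x)[\eta^{[2]}]+O(e^3),\qquad Q:=K(B-G_r).$$

This already settles $B=G_r$. For general $B$, condition (4.5) says by (3.2) that $Q(v)[u^{[2]}]=0$ on $T_v$. The vector $w=-K(v)L(\hat x)$ lies in $T_v$, and $w-\eta=(K(x)-K(v))L(\hat x)=O(e^2)$. As $Q$ is $C^1$,

$$x_+-v=Q(v)[w^{[2]}]+O(e^3).$$

Thus (4.5) is sufficient. Conversely, let $u\in T_v$ and $x=r(v,tu)$. Then $w=-tu+O(t^2)$, so $x_+-v=t^2Q(v)[u^{[2]}]+O(|t|^3)$. A cubic iteration must therefore satisfy (4.5).

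(iii) Since $J_{\mathcal L}(\hat x)(\zeta b,b)=(0,J_C\zeta b)$, the square matrix $J_C\zeta$ is injective, hence invertible. The map $P=I-\zeta(J_C\zeta)^{-1}J_C$ satisfies $J_CP=0$ and $\Pi L_xP=\Pi L_x$. So $K=PL_x^{-1}$ by (3.1). As $P\eta=\eta$, (4.8) becomes (4.7). □

*Remark 4.2.*

- The theorem for explicit Lagrangians, [7, Theorem 6.1], is the case $L=F(x)-H(x)\lambda$, $L_\lambda^-=-H^-$, $\mathcal R=H^-F$, and takes the same corrections. Here $KH=0$, so $\eta=-KF$, and $\xi$ may be replaced by $\nu=L_x^{-1}F$ in (4.7). Formula (4.3) becomes
$$G[u^{[2]}]=-\tfrac12J_F^{(2)}[u^{[2]}]+J_H[u]\,J_{\mathcal R}u+\tfrac12J_H^{(2)}[u^{[2]}]\,\mathcal R.$$
- The correction is forced. Under the smoothness assumptions of (ii), a tangent step $\tau=O(e)$ gives a cubic iteration if and only if
$$\tau=\eta+KG_r[\eta^{[2]}]+O(e^3).$$
Indeed, a cubic step satisfies $\tau=v-x+O(e^2)=\eta+O(e^2)$ by (2.1), so (4.9) applies in both directions. This decides every choice of $\eta_*$ allowed in [7], including those outside (ii).

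## 5. Examples.

In the first two examples, $x=(p,q)\in\mathbb R^2$, $\lambda\in\mathbb R$, $\mathcal R(x)=q$, and $L_\lambda=(0,-1)^T$. We take $L_\lambda^-=(0,-1)$, so $\Pi=\operatorname{diag}(1,0)$. Both satisfy all the hypotheses of [7, Theorem 6.2].

### 5.1. The retraction term cannot be omitted.

Let

$$L=(p+q-1,\ q-\lambda),\qquad C=p^2+q^2-1,\qquad v=(0,1),\quad\mu=1.$$

Let $r$ be the exponential map of the circle, which is a second-order retraction. Since $L$ is affine, $G=0$. The printed Rayleigh-Chebyshev iteration is therefore the RQI, and both cubic assertions of [7] apply to it.

At $x=(\sin\theta,\cos\theta)$ write $\eta=s(\cos\theta,-\sin\theta)$. Equation (4.1) reads $s(\cos\theta-\sin\theta)=1-\sin\theta-\cos\theta$, so

$$\theta_+=\theta-\frac{\sin\theta+\cos\theta-1}{\cos\theta-\sin\theta}=-\tfrac12\theta^2+O(|\theta|^3).$$

From every small $\theta_0\ne0$, convergence has order exactly two. Both assertions fail.

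### 5.2. The auxiliary step cannot be arbitrary.

Let

$$L=(p+q^2,\ q-\lambda),\qquad C=q,\qquad v=0,\quad\mu=0,\qquad r(x,u)=x+u.$$

Here $S=0$, so $G_r=G$. In [7], the only requirements on $\eta_*$ are $\Pi L_x\eta_*=-\Pi L$ and $\tau=O(e)$. At $x=(p,0)$, the choice $\eta_*=(-p,p)$ meets both, with $\tau=(-p-p^2,0)$. But $p_+=-p^2$, so the iteration is not cubic.

The same data show that the smoothness of $r$ matters. Use the RQI with

$$r\big((p,0),(s,0)\big)=(p+s+|s|^\alpha,\,0).$$

Then $p_+=|p|^\alpha$. Taking $\alpha=3/2$ shows that a $C^1$ retraction does not suffice in (i). Taking $\alpha=5/2$ shows that a $C^2$ retraction does not suffice in (ii).

### 5.3. Linear constraints and eigenpairs on the sphere.

Assume the hypotheses of Theorem 4.1(ii), and let $r$ be of second order. Condition (4.6) holds in each of the following cases, so the uncorrected tensor $G$ can be used there.

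- $\mathcal M$ is affine. Then $S(v)[u^{[2]}]$ is both tangent and normal, hence zero.
- $\mathcal M$ is the real unit sphere and $L=A(\lambda)x$ for a matrix function $A$. Then $S(v)[u^{[2]}]$ is a multiple of $v$, and $L_xv=A(\mu)v=0$.
- $\mathcal M$ is the real unit sphere and $L=F(x)-\lambda x$, with $F$ homogeneous of degree $m-1$, as for tensor eigenpairs. Euler's identity gives $L_xv=(m-2)\mu v\in\operatorname{Im}L_\lambda$, so $\Pi L_xv=0$.

For example, let $L=Ax-\lambda x$ on the sphere, with $A$ symmetric, $\mu$ a simple eigenvalue, and $\mathcal R(x)=x^TAx/x^Tx$. Then (A4) holds, $G[u^{[2]}]=(J_{\mathcal R}u)\,u$, and $J_{\mathcal R}(v)=0$. Theorem 4.1 recovers the cubic convergence of the classical RQI.
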